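# Cost-Aware Exploration for Causal Logistic Bandits with Counterfactual Fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

In a causal logistic bandit with counterfactual fairness, the learner must infer from factual rewards alone which actions are fair. Huh, Bae and Lee (2026) bound regret and violation by $\widetilde O((V_\star\ell)^{1/3}T^{2/3}+\kappa d/\sigma_0^2)$ under a full-rank coverage condition. Here $V_\star$ is a worst-case variance under uniform exploration and $\ell\asymp\min\{\log K,d\}+\log(T/\delta)$. We give an algorithm that competes with every exploration design without knowing the context distribution. Its bound is never worse than theirs, up to logarithms in the additive term, and can be smaller by a power of $T$. It is $\widetilde O(\sqrt T)$ on every instance whose optimal fair actions span the relevant directions. If counterfactual contexts have density at most $C$ with respect to factual ones, the same algorithm attains $\widetilde O((d\ell)^{1/3}T^{2/3}+\sqrt{Cd\ell T}+C\kappa d^2)$ with no coverage condition. We match both leading terms with a lower bound. We also show that the design scale which replaces $V_\star$ is tight, up to logarithms, on a local extension of each instance.

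## 1 Introduction

Counterfactual fairness asks that an outcome change little under an intervention on a protected attribute (Kusner et al., 2017). In a causal logistic bandit, the intervention is encoded by a second feature map, and the two maps share an unknown parameter. An action is fair when its factual and counterfactual mean rewards are close.

Counterfactual rewards are never revealed. The learner may therefore have to play poor actions to find out whether good ones are fair. How much this costs depends on which actions are informative, how poor they are, and how often their contexts arrive.

Chen, Tian and Quinn (2025) introduced the model. Their later work (2026) obtains sublinear guarantees through forced exploration under covariate diversity. The strongest result we know is that of Huh, Bae and Lee (2026), whose bound is stated in the abstract and is matched on specially constructed families. Their algorithms explore uniformly over actions, without regard to context, and charge each exploration round the largest possible loss. As a result, a rare protected group or a large number of uninformative actions inflates $V_\star$. The rate also remains $T^{2/3}$ when information is free.

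**Results.** We remove these losses with a single algorithm.

1. *An oracle inequality.* The loss is at most a constant times
$$\mathcal C_T=\inf_\pi\big\{Tc^+(\pi)+\sqrt{\ell TV(\pi)}\big\},$$
plus an additive term. Here $c^+(\pi)$ measures the cost of the design $\pi$, and $V(\pi)$ its estimation variance. This recovers the bound of Huh et al. For large $T$, it replaces $V_\star$ by a design scale $V_\circ\le 8V_\star$, which can be zero.

2. *The minimax rate under overlap.* If counterfactual contexts have bounded density with respect to factual ones, the $T^{2/3}$ term is free of $V_\star$, $\kappa$, $\sigma_0$ and the density bound. Both leading terms are optimal up to logarithms. In a four-action example, the loss falls from $T^{7/9}$ to $\widetilde O(T^{2/3})$.

3. *A lower bound from each instance.* Any instance with $K\ge2$, $\tau\le1/2$ and $0<V_\circ<\infty$ has a local extension on which every policy loses $\Omega(V_\circ^{1/3}T^{2/3})$. Our upper bound on that extension is larger by only $O(\ell^{1/3})$.

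**Table 1.** Bounds on regret plus violation, up to logarithms in $\kappa dST/\delta$.

| Result | Condition | Bound |
|---|---|---|
| Huh et al. (2026) | coverage, known $\sigma_0$ | $(V_\star\ell)^{1/3}T^{2/3}+\kappa d/\sigma_0^2$ |
| Theorem 3 | $L<\infty$ (Section 3.1) | $\mathcal C_T+\kappa dL+d^2$ |
| Theorem 4 | overlap, unknown $C$ | $(d\ell)^{1/3}T^{2/3}+\sqrt{Cd\ell T}+C\kappa d^2$ |
| Theorem 2 (lower bound) | overlap | $(d\ell)^{1/3}T^{2/3}+\sqrt{Cd\ell T}$ |

Appendix A discusses related work and the origins of our tools.

## 2 Problem Formulation

We use the model of Huh et al. There are $K$ actions and $T\ge2$ rounds. Contexts $X_t$ are drawn independently from an unknown law $P_X$. The feature maps $\phi,\phi^G$ take values in $\mathbb R^d$ and are known. With $\mu(u)=1/(1+e^{-u})$, the mean reward and the effect are
$$r(x,a)=\mu(\phi(x,a)^\top\theta^\star),\qquad \Delta(x,a)=r(x,a)-\mu(\phi^G(x,a)^\top\theta^\star).$$
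The learner sees $X_t$, chooses $A_t$, and receives a Bernoulli reward with mean $r(X_t,A_t)$. We call the $2K$ vectors $\phi(x,a),\phi^G(x,a)$ the *targets* at $x$ and denote their list by $Z(x)$. Write $w(z)=\dot\mu(z^\top\theta^\star)$.

**Assumption 1.** Every target has norm at most one. The parameter $\theta^\star$ lies in a known convex compact set $\Theta$, contained in the ball of radius $S\ge1$ about the origin.

Let $\kappa\ge4$ be a known upper bound on $1/\dot\mu(z^\top\theta)$ over all targets and all $\theta\in\Theta$. Given $\tau\in[0,1]$, action $a$ is *fair* at $x$ if $|\Delta(x,a)|\le\tau$.

**Assumption 2.** Almost every context has a fair action.

Both assumptions are in force throughout. Let $a^\star(x)$ be a fair action of largest reward. Regret and violation are
$$R_T=\sum_{t\le T}\big[r(X_t,a^\star(X_t))-r(X_t,A_t)\big],\qquad V_T=\sum_{t\le T}\big[|\Delta(X_t,A_t)|-\tau\big]_+.$$
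We bound the larger loss $\mathcal L_T=\sum_{t\le T}c(X_t,A_t)$, where
$$c(x,a)=[r(x,a^\star(x))-r(x,a)]_++[|\Delta(x,a)|-\tau]_+\in[0,2].$$
It dominates $R_T$, $V_T$ and their sum.

For $\delta\in(0,1)$, set $M=\min\{2K,5^d\}$ and $\ell=\log(20MT^2/\delta)$. The symbol $\lesssim$ hides universal constants, and $\widetilde O$ hides powers of $\log(\kappa dST/\delta)$. If $H\succeq0$ is singular, $\|z\|_{H^{-1}}$ uses the pseudoinverse on the range of $H$ and is infinite elsewhere. We often use $\dot\mu(u)\le e^{|u-v|}\dot\mu(v)$.

## 3 Overlap and the Design Scale $V_\circ$

### 3.1 Coverage and Overlap

For $X\sim P_X$ and an independent uniform action $A$, let
$$\Sigma=\mathbb E[\phi(X,A)\phi(X,A)^\top],\qquad L=\operatorname*{ess\,sup}_x\max_{z\in Z(x)}\|z\|_{\Sigma^{-1}}^2.$$
The *coverage* condition of Huh et al. is $\sigma_0^2=\lambda_{\min}(\Sigma)>0$. It implies $d\le L\le\sigma_0^{-2}$. Finiteness of $L$ requires only that the targets lie almost surely in the range of $\Sigma$. Their Proposition 1 shows that linear loss can be unavoidable otherwise.

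Causal structure offers another condition, which involves no eigenvalues.

**Assumption 3 (Overlap).** There are a measurable map $x\mapsto x'$ and a constant $C\ge1$ such that $\phi^G(x,a)=\phi(x',a)$ and the law of $X'$ is at most $CP_X$.

For example, let the context consist of a binary protected attribute and independent exogenous variables, and let $x'$ flip the attribute. If the smaller group has probability $p>0$, overlap holds with $C=(1-p)/p$ for every feature map. We use Assumption 3 only where stated.

### 3.2 The Design Scale

A *design* assigns measurable weights $\pi(a|x)\ge0$ with total mass $\pi(x)=\sum_a\pi(a|x)\le1$. It may thus skip some contexts. Its information, variance and cost are
$$I_\pi=\mathbb E\sum_a\pi(a|X)\,w(\phi(X,a))\,\phi(X,a)\phi(X,a)^\top,$$
$$V(\pi)=\Big(\mathbb E\max_{z\in Z(X)}w(z)\|z\|_{I_\pi^{-1}}\Big)^2,\qquad c(\pi)=\mathbb E\sum_a\pi(a|X)c(X,a).$$

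Costs are hard to estimate when a rewarding action is barely unfair. To account for this, define
$$\chi(x)=\max_{a\text{ unfair}}\frac{[r(x,a)-r(x,a^\star(x))]_+}{|\Delta(x,a)|-\tau},\qquad c^+(\pi)=c(\pi)+\mathbb E\big[\pi(X)\mathbf 1\{\pi(X)\chi(X)>1\}\big].$$
An empty maximum is zero. Since there are finitely many actions, $\chi$ is finite. We assume no bound on it.

**Definition 1.** The design complexity and the design scale are
$$\mathcal C_T=\inf_\pi\big\{Tc^+(\pi)+\sqrt{\ell TV(\pi)}\big\},\qquad V_\circ=\inf_{\pi:V(\pi)<\infty}c(\pi)V(\pi).$$

For comparison, let $I_\star$ be the information of the uniform design. The scale $V_\star$ of Huh et al. is the essential supremum, over contexts and actions, of the squared $I_\star^{-1}$-norms of $w(\phi)\phi$ and $w(\phi)\phi-w(\phi^G)\phi^G$.

**Proposition 1.**

1. Under coverage, $V_\circ\le8V_\star$ and $\min\{\mathcal C_T,T\}\le5(V_\star\ell)^{1/3}T^{2/3}$.
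2. For a fixed instance with $L<\infty$, as $T\to\infty$ with $\delta\ge1/T$,
$$\mathcal C_T\le(2V_\circ^{1/3}+o(1))\,\ell^{1/3}T^{2/3}.$$
3. Suppose the targets lie almost surely in the range of $\mathbb E[\phi(X,a^\star(X))\phi(X,a^\star(X))^\top]$. Let $\pi^\star$ put mass $1/(1+\chi(x))$ on $a^\star(x)$. Then $V(\pi^\star)<\infty$ and $\mathcal C_T\le\sqrt{\ell TV(\pi^\star)}$.

Part 3 applies to the synthetic experiment of Huh et al. There, with positive probability, all actions share any prescribed sign pattern, so the optimal fair actions span $\mathbb R^d$.

## 4 Lower Bounds

### 4.1 Extending an Arbitrary Instance

Given an instance, we add one coordinate with a known coefficient. We let the original parameter vary within distance $\rho$ of $\theta^\star$ and raise $\tau$ by $\rho$. Half of the contexts are the original ones, with their features unchanged. The rest are *test contexts*, in which rewards are known and fairness depends on the sign of the perturbation along an original target. Appendix C gives the details.

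**Theorem 1 (Design lower bound).** Fix an instance with $K\ge2$, $\tau\le1/2$ and $0<V_\circ<\infty$. For all sufficiently large $T$, it has an extension $\mathcal E_T$ with $\rho=O(T^{-1/3})$ such that every policy satisfies
$$\sup_{\mathcal E_T}\mathbb E[\mathcal L_T]\gtrsim V_\circ^{1/3}T^{2/3}.$$
For $\delta\ge1/T$, every member of $\mathcal E_T$ has $\mathcal C_T\lesssim(V_\circ\ell)^{1/3}T^{2/3}$. The values of $\kappa,S,L$ on $\mathcal E_T$ are bounded in $T$.

The theorem concerns $\mathcal L_T$ on the extension. The original instance may be easier, for example when all its effects are far from the threshold.

### 4.2 The Lower Bound under Overlap

The second family has a majority group and a minority group. Fairness in the majority can be learned only from costly actions in the minority. Information is therefore limited both by the loss the learner accepts and by the number of minority arrivals.

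**Theorem 2 (Overlap lower bound).** Let $d\ge2$, $K\ge4$, $C\ge1$ and $k=\min\{\lfloor\log_2K\rfloor-1,d-1\}$. For every $T\ge2Cdk$, there is a finite family satisfying Assumptions 1–3, with $\kappa\le10$ and $S\le2\sqrt{d+4}$, on which every policy satisfies
$$\max\mathbb E[R_T+V_T]\gtrsim(dk)^{1/3}T^{2/3}+\sqrt{CdkT}.$$

**Remark 1 (A polynomial separation).** Take $d=2$, $K=4$ and $C=T^{1/3}$. The family then has coverage and $V_\star\asymp C$. Each uniform round has constant expected regret, so the tuned explore-then-exploit algorithm of Huh et al. loses $\Omega(T^{7/9})$. Theorem 4 below gives $\widetilde O(T^{2/3})$.

## 5 Algorithm and Upper Bounds

The algorithm runs in epochs of doubling length. The preceding epoch supplies an estimated cost for each action, which we call its *price*. The learner plays the action whose gain in precision exceeds its price by the most. Set
$$\lambda=S^{-2},\qquad\beta=\ell+d\log(5ST),\qquad\gamma=1/(900\kappa\beta).$$

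### 5.1 Estimates and Prices

For a data set $\mathcal D$, let $B(\mathcal D)=\lambda I+\sum zz^\top$, summing over its features. We say that $\mathcal D$ *covers* $z$ if $\|z\|^2_{B(\mathcal D)^{-1}}\le\gamma$. Subsets that cover all their own features are closed under unions. The largest such subset is the *core* of $\mathcal D$.

Each epoch starts with three empty data sets: a pilot set $\mathcal P$, a reserve $\mathcal R$, and a main set $\mathcal M$. We use the following terms.

- A vector is *certified* if both $\mathcal P$ and the core of $\mathcal R$ cover it.
- A context is *ready* if all its factual features are certified.
- A context is *certified* if all its targets are.

Let $\tilde\theta$ maximize the current pilot likelihood over $\Theta$, and put $\hat w(z)=\dot\mu(z^\top\tilde\theta)/e$. The algorithm maintains
$$H=\kappa^{-1}B(\operatorname{core}\mathcal R)+\sum_{z\in\mathcal M}\hat w(z)zz^\top,$$
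with each weight frozen at insertion. Within an epoch, $H$ and the set of certified vectors can only grow.

At the end of the epoch, $\hat\theta$ minimizes over $\mathbb R^d$ the negative log-likelihood of $\operatorname{core}(\mathcal R)\cup\mathcal M$ plus $\lambda\|\theta\|^2/2$. Let $\hat r,\hat\Delta$ be the plug-in estimates. Define
$$\epsilon(x)=\min\Big\{1,\,104\sqrt\ell\max_{z\in Z(x)}\hat w(z)\|z\|_{H^{-1}}\Big\}$$
for certified $x$, and $\epsilon(x)=1$ otherwise.

Following the optimistic screening of Huh et al., retain the actions with $|\hat\Delta(x,a)|\le\tau+2\epsilon(x)$. Let $\hat r^\star(x)$ be their largest estimated reward. The next epoch uses the price
$$\hat c(x,a)=[\hat r^\star(x)-\hat r(x,a)]_++[|\hat\Delta(x,a)|-\tau-2\epsilon(x)]_+.\tag{1}$$
If nothing is retained, all prices at $x$ are zero.

For the analysis, put $\operatorname{err}(x)=\epsilon(x)$ if $|\mu(z^\top\hat\theta)-\mu(z^\top\theta^\star)|\le\epsilon(x)$ for all $z\in Z(x)$, and $\operatorname{err}(x)=1$ otherwise. The first epoch has $\hat c\equiv0$ and $\operatorname{err}\equiv1$. Define $\hat c(\pi)$ in the same way as $c(\pi)$.

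**Lemma 1.** Prices lie in $[0,2]$, and every context has an action of price zero. For almost every $x$, every action $a$ and every design $\pi$,
$$c(x,a)\le\hat c(x,a)+6\operatorname{err}(x),\qquad \hat c(\pi)\le2c^+(\pi)+6\,\mathbb E\operatorname{err}(X).$$

### 5.2 The Exploration Index

From now on, $t$ counts *steps* within an epoch. A step is one round, possibly preceded by a pair of uniform rounds.

At a certified context $X_t$, let $Q_t$ be the set of nonzero vectors $\hat w(z)z$ with $z\in Z(X_t)$. If it has more than $5^d$ elements, thin it using Lemma 7(a). Define the smoothed width
$$f_t(H)=\sqrt\ell\,\Big(\sum_{q\in Q_t}\|q\|_{H^{-1}}^\ell\Big)^{1/\ell}.$$
At other contexts, set $f_t=0$. With $\Phi_t=\sum_{s<t}f_s$, the *gain* of an action with feature $z=\phi(x,a)$ is
$$\Gamma_t(x,a)=\Phi_t(H_t)-\Phi_t\big(H_t+\hat w(z)zz^\top\big).$$
It is the amount by which one more observation would reduce the total width at past contexts.

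**Algorithm 1 (Priced exploration).** For $j=0,\dots,\lfloor\log_2T\rfloor$, run an epoch of $m=2^j$ steps. Stop once $T$ rounds have been played. Begin each epoch with $D_0=0$. At step $t$:

1. If this epoch has had fewer than $D_{t-1}$ uniform pairs, play two rounds uniformly. Store the first in $\mathcal P$ and the second in $\mathcal R$.
2. Let $H_t$ be the current matrix and observe $X_t$. Set $y_t=f_t(H_t)$ if $X_t$ is certified, and $y_t=1$ otherwise. Set $D_t=D_{t-1}+y_t$.
3. If $X_t$ is ready, play an action maximizing $\Gamma_t(X_t,a)-\hat c(X_t,a)$ and store the observation in $\mathcal M$.
4. Otherwise, play an action whose factual feature is uncertified. Store it in $\mathcal P$ if $\mathcal P$ does not cover it, and in $\mathcal R$ otherwise.

After step $m$, update the prices by (1).

The next lemma describes one epoch. Define
$$W(x,H)=\min\Big\{1,\sqrt\ell\max_{z\in Z(x)}w(z)\|z\|_{H^{-1}}\Big\},\qquad W(H)=\mathbb E\,W(X,H),$$
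$$\Xi=\ell+d^2\log(7\kappa dS^2T),\qquad n_0=\lceil2L/\gamma\rceil,\qquad N_0=\frac d\gamma\log(1+2TS^2).$$
Let $N$ count the uncertified steps. Let $p_t$ be the $P_X$-measure of the contexts that are not ready at step $t$. Write $\operatorname{err}$ and $\operatorname{err}'$ for the errors of the incoming and outgoing prices.

**Lemma 2.** There is a universal $\eta_0\in(0,1]$ such that, conditionally on earlier epochs, the following hold with probability at least $1-\delta/T$.

(a) The epoch's total cost is $\lesssim D_m+m\,\mathbb E\operatorname{err}(X)+\ell$. Also, $m\,\mathbb E\operatorname{err}'(X)\lesssim D_m+\ell$.

(b) For all $1\le t_0\le m+1$, all $0<\eta\le\eta_0$, and all designs $\pi_t$ vanishing almost everywhere outside the contexts ready at step $t$,
$$D_m\lesssim D_{t_0-1}+\sum_{t=t_0}^m\big[W(H_t+\eta tI_{\pi_t})+\eta\,\hat c(\pi_t)\big]+(N+\Xi)\log(eT).$$

(c) If $L<\infty$, there is a $t_0$ with $N\le D_{t_0-1}\le n_0$ such that almost every context is certified at all steps $t_0\le t\le m$.

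(d) Under overlap, $N+C\sum_tp_t\lesssim CN_0$.

### 5.3 Guarantees

**Theorem 3 (Oracle inequality).** If $L<\infty$, then with probability at least $1-\delta$, Algorithm 1 satisfies
$$\mathcal L_T\lesssim\mathcal C_T+\widetilde O(\kappa dL+d^2).$$

**Theorem 4 (Overlap).** Under Assumption 3, with probability at least $1-\delta$, Algorithm 1 satisfies
$$\mathcal L_T\lesssim(d\ell)^{1/3}T^{2/3}+\sqrt{Cd\ell T}+\widetilde O(C\kappa d^2).$$

The algorithm is given none of $P_X,\sigma_0,L,C,V_\circ$. For $\kappa\le10$ and $T\ge2Cd^3$, Theorems 2 and 4 determine the minimax rate up to logarithms.

Since $\mathcal L_T\le2T$, Theorem 3 and Proposition 1 recover the bound of Huh et al. Their inputs $\kappa,\sigma_0$ also suffice to run our algorithm. Indeed, all logits are at most $\log\kappa$ in absolute value, so $\|\theta^\star\|\le S:=(\log\kappa)/\sigma_0$. One can take $\Theta$ to be the part of this ball on which the curvature bound $\kappa$ holds. Our hidden logarithms are then logarithms of $T/\delta$ whenever their bound is below $T$.

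*Proof sketch.* The price paid at a step is at most its gain, and the gains telescope to at most $D_m$. If the current widths are much larger than those of a design $\pi$, convexity shows that the actions of $\pi$ have large gains. The index then obtains comparable gains, up to the price of $\pi$. This bounds $D_m$. Price errors from the preceding epoch enter with the small factor $\eta$, so they contract across epochs. Appendix E gives the full proof.

## Appendix A. Related Work

**Experimental design.** Fiez et al. (2019) design measurements for targets that cannot be sampled. Camilleri et al. (2021) treat an iid stream with linear responses, equal label costs and a fixed target set. Our designs extend their sampling rules. Their algorithm needs the stream's law or a large historical sample. The comparator used for Theorem 4 rests on the argument of Kiefer and Wolfowitz (1960).

**The cost of information.** Products of regret and estimation variance appear in the inference tradeoffs of Simchi-Levi and Wang (2023) and Ma et al. (2026). The scale $V_\circ$ is a contextual quantity of this kind. Kirschner et al. (2023) exploit a known context law in linear partial monitoring and leave unknown laws open. Adding a value of information to an estimated reward is the knowledge-gradient principle (Ryzhov et al., 2012). Our index evaluates that value on past contexts. The spanning condition in Proposition 1 parallels one of Hao et al. (2020).

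**Logistic estimation.** Lemma 5 is a ridge version of the fixed-design bound of Jun et al. (2021). Separating selection from estimation goes back to Auer (2002). Warm-ups that localize curvature are standard (Faury et al., 2022), and Bae and Lee (2026) remove context diversity in the unconstrained problem. Cores adapt outlier removal (Dunagan and Vempala, 2004; Ruan et al., 2021).

## Appendix B. Proof of Proposition 1

For $0<u\le1$, we have $V(u\pi)=V(\pi)/u$ and $c^+(u\pi)\le3u$.

For part 1, the triangle inequality gives $V(\pi)\le4V_\star$ for the uniform design. Its cost is at most two, so $V_\circ\le8V_\star$. If $V_\star\ell\le T$, scaling it by $u=(V_\star\ell/T)^{1/3}$ gives the bound on $\mathcal C_T$. Otherwise $T\le(V_\star\ell)^{1/3}T^{2/3}$.

For part 2, fix $\pi$ with finite variance and take $u=b(\ell/T)^{1/3}$ with $b>0$. Since $\chi$ is finite, dominated convergence gives $c^+(u\pi)=u(c(\pi)+o(1))$. Hence
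$$\limsup_T\frac{\mathcal C_T}{\ell^{1/3}T^{2/3}}\le b\,c(\pi)+\sqrt{V(\pi)/b}.$$
Take the infimum over $b$ and then over $\pi$.

For part 3, $c^+(\pi^\star)=0$. Positive weights do not change the range of a second-moment matrix. The targets therefore lie in the range of $I_{\pi^\star}$, and they are bounded, so $V(\pi^\star)<\infty$. ∎

## Appendix C. Proof of Theorem 1

### C.1 Construction

Since $V_\circ<\infty$, the targets lie almost surely in the range of $\Sigma$. All matrices and perturbations below are restricted to that range, where $I_\star\succ0$. The symbols $w,c,I_\pi,V$ refer to the original instance.

For $\rho\le1/10$, the parameters are $(\theta^\star+h,4)$ with $\|h\|\le\rho$. The threshold is $\tau'=\tau+\rho$. With probability $1/2$, the context is an original one, and its features are padded with zero.

Otherwise the context is a pair $(x,z)$, where $x\sim P_X$ and $z\in Z(x)$ is drawn from a kernel $\nu(\cdot|x)$ chosen below. Put $q=w(z)z$, and define $\zeta\in[-1,2]$ by $\mu(\zeta)=\mu(2)-\tau'$. Give action 1 the sign $\varsigma=1$ and all other actions the sign $\varsigma=-1$. The features are
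$$\phi=(0,\tfrac12),\qquad\phi^G=\big(\varsigma q,\ (\zeta-\varsigma q^\top\theta^\star)/4\big).$$
Their norms are at most one, because $\|q\|\le1/4$ and $|q^\top\theta^\star|\le1/e$.

With $y=q^\top h$, the effect is $\mu(2)-\mu(\zeta+\varsigma y)$. The action is fair if $\varsigma y\ge0$, and in all cases its violation is at least
$$\tfrac12\dot\mu(3)(|y|-\varsigma y).\tag{2}$$

At original contexts, rewards move by at most $\rho/4$ and effects by at most $\rho/2$. Fair actions thus stay fair, and Assumptions 1–2 hold. The new cost satisfies $c_h\ge c-2\rho$, so
$$c\le2c_h+4\rho\,\mathbf 1\{0<c\le4\rho\}.\tag{3}$$

To choose $\nu$, set
$$n=V_\circ^{1/3}T^{2/3},\qquad F_0=\tfrac n2I_\star,\qquad\mathcal H=\{TI_\pi:Tc(\pi)\le n\}.$$
Designs and kernels form weak-* compact convex sets. In particular, $\mathcal H$ is compact and convex. The function
$$(F,\nu)\mapsto\mathbb E_\nu\|q\|_{(F_0+F)^{-1}}$$
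is continuous and convex in $F$ (Lemma 7), and weak-* continuous and linear in $\nu$. By Sion's theorem (1958), a separately continuous convex-concave function on compact convex sets has a saddle point. Let $(F^\dagger,\nu)$ be one, with value $\omega$, and put $\Lambda=F_0+F^\dagger$.

We can write $\Lambda=(T+n/2)I_\pi$ for a design with $(T+n/2)c(\pi)\le2n$. Therefore
$$\omega^2=\frac{V(\pi)}{T+n/2}\ge\frac{V_\circ}{2n}.\tag{4}$$

Finally, fix a smooth, symmetric, compactly supported density with variance one, fourth moment at most four, and Fisher information at most $1.01$. To obtain one, multiply a Gaussian density by the square of a wide smooth cutoff, then normalize and rescale. Let $U$ have independent coordinates with this density. The prior is $h=\Lambda^{-1/2}U/10$. Since $\Lambda\succeq F_0$, it is supported in a ball of radius $\rho=O(T^{-1/3})$.

### C.2 Main Proof

Fix a policy. We may assume that its Bayes loss is at most $n/4$. For original contexts, define
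$$\bar\pi(a|x)=\frac1{2T}\sum_t\mathbb P(A_t=a\mid X_t=x).$$
By (3),
$$Tc(\bar\pi)\le n/2+4\rho T\,\mathbb P\big(\exists a:0<c(X,a)\le4\rho\big).$$
The probability tends to zero and $\rho T=O(n)$. Thus $\bar F=TI_{\bar\pi}$ belongs to $\mathcal H$ for large $T$.

Test contexts reveal nothing about $h$. The prior-averaged Fisher information of any initial part of the history is therefore at most $e^\rho\bar F\preceq2\bar F$. Adding the information of the prior gives a matrix
$$J\preceq101\Lambda+2\bar F\preceq103(F_0+F'),\qquad F'=\frac{101F^\dagger+2\bar F}{103}\in\mathcal H.$$
The van Trees inequality (Gill and Levit, 1995) states that every estimator of $q^\top h$ has Bayes squared error at least $q^\top J^{-1}q$. Put
$$\sigma_q=\tfrac1{10}\|q\|_{\Lambda^{-1}},\qquad s_q=\tfrac1{\sqrt{103}}\|q\|_{(F_0+F')^{-1}}.$$
The saddle property gives $\mathbb E_\nu\sigma_q=\omega/10$ and $\mathbb E_\nu s_q\ge\omega/\sqrt{103}$.

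Consider a test round. Its vector $q$ is independent of $h$ and of the past, in which we include the policy's random seed. Given $q$, we have $\mathbb Ey^2=\sigma_q^2$ and $\mathbb Ey^4\le4\sigma_q^4$. Hölder's inequality gives $\mathbb E|y|\ge\sigma_q/2$. Van Trees, applied to the posterior mean, gives
$$\mathbb E[\varsigma y]\le\big(\mathbb E\big[\mathbb E[y\mid\text{past}]^2\big]\big)^{1/2}\le\sqrt{\sigma_q^2-s_q^2}.$$
By Cauchy–Schwarz,
$$\mathbb E_\nu\sqrt{(\sigma_q-s_q)(\sigma_q+s_q)}\le\sqrt{(\mathbb E_\nu\sigma_q)^2-(\mathbb E_\nu s_q)^2}\le0.018\,\omega.$$
By (2), each test round costs at least $\tfrac12\dot\mu(3)(0.05-0.018)\omega$ in expectation. By (4), the Bayes loss is $\gtrsim T\omega\gtrsim n$.

It remains to bound $\mathcal C_T$ on the extension. Fix $\pi$ with $c(\pi)V(\pi)\le2V_\circ$, and let
$$u=\big(\ell V(\pi)/(c(\pi)^2T)\big)^{1/3}\to0.$$
Use $u\pi$ on original contexts, and mass one on a fair action in test contexts. In test contexts, both the cost of this action and $\chi$ vanish.

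At each fixed original context, the fair set is unchanged for small $\rho$. Uniformly in $h$, the costs there converge and $\chi$ stays bounded. By dominated convergence, the new design has $c^+=\tfrac u2(c(\pi)+o(1))$, uniformly in $h$.

Its information is block diagonal, with blocks at least $ue^{-\rho}I_\pi/2$ and $\dot\mu(2)/8$. Its variance is therefore $\lesssim V(\pi)/u+1$. This gives $\mathcal C_T\lesssim(V_\circ\ell)^{1/3}T^{2/3}$ for large $T$.

The parameters are bounded, and the pooled covariance is $\operatorname{diag}(\Sigma/2,1/8)$. Hence $\kappa,S,L$ are bounded. ∎

## Appendix D. Proof of Theorem 2

### D.1 Construction

Let $b=\lfloor(d-1)/k\rfloor$, so that $d/4\le bk\le d$. Set
$$p=\frac1{1+C},\qquad n=\min\{pT,(bk^2)^{1/3}T^{2/3}\},\qquad\alpha=\sqrt{bk^2/n}\le1.$$
A context is $(s,i)$, where $s\sim\operatorname{Bernoulli}(p)$ and $i$ is independent and uniform on $[b]$. The intervention flips $s$, so overlap holds with constant $C$.

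Environments are indexed by $\xi\in\{\pm1\}^{b\times k}$. The parameter has $b$ blocks $2\alpha\xi_i/\sqrt k$, last coordinate $4$, and zeros elsewhere. Let $\Theta$ be the convex hull of these parameters.

There is one *candidate* action for each $v\in\{\pm1\}^k$. The remaining actions, at least half of the total, are *defaults*. The factual features are:

| | $s=0$ | $s=1$ |
|---|---|---|
| candidate $v$ | $\mathbf e_d/2$ | $v/(2\sqrt k)$ in block $i$, and $-\alpha/4$ in coordinate $d$ |
| default | $0$ | $\mathbf e_d/2$ |

All logits lie in $[-2,2]$, so $\kappa\le10$. The parameter norms are at most $2\sqrt{d+4}$.

Set $\tau=\mu(2)-1/2>1/3$, and let $\operatorname{Ham}$ denote Hamming distance. At $s=1$, candidate $v$ has logit $-2\alpha\operatorname{Ham}(v,\xi_i)/k$. In both groups, the fair actions are thus the defaults and the candidate $\xi_i$. The best fair reward is the largest reward $\mu(2)$, so regret is nonnegative in every round.

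Call a round *informative* if $s=1$ and a candidate is played. Such a round has regret at least $\tau$, and no other reward law depends on $\xi$.

At $s=0$, candidate $v$ has violation at least $\alpha\operatorname{Ham}(v,\xi_i)/(5k)$, because $\dot\mu(2)>1/10$. A default has regret $\tau>\alpha/5$. Its cost therefore satisfies the same bound if we identify it with $v=(1,\dots,1)$.

### D.2 Main Proof

We use Assouad's method with $\xi$ uniform. Let $\bar N\le pT$ be the expected number of informative rounds. If $\bar N>n$, then $n=(bk^2)^{1/3}T^{2/3}=\alpha T$, and the loss is at least $\tau\alpha T$.

Suppose $\bar N\le n$. Flipping $\xi_{il}$ changes only the informative logits in block $i$, each by $2\alpha/k$. Since $\dot\mu\le1/4$, each such observation contributes KL divergence at most $\alpha^2/(2k^2)$. By the chain rule, the divergence between the two laws of the history, averaged over $\xi,i,l$, is at most
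$$\frac{\alpha^2\bar N}{2bk^2}\le\frac12.$$
By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/2$. Hence at $s=0$ the chosen $v$ has $\mathbb E\operatorname{Ham}(v,\xi_i)\ge k/4$. The loss is at least $(1-p)\alpha T/20\ge\alpha T/40$.

In both cases the theorem follows from
$$\alpha T=\max\big\{\sqrt{bk^2T/p},\ (bk^2)^{1/3}T^{2/3}\big\}.\qquad∎$$

In the setting of Remark 1, $\Sigma$ is diagonal with entries of orders $p$ and $1$, and $\Sigma/10\preceq I_\star\preceq\Sigma/4$. The minority candidates have first coordinate $\pm1/2$. This gives $V_\star\asymp1/p\asymp C$.

## Appendix E. Proof of Theorems 3 and 4

**Proof of Lemma 1.** The range of the prices is clear. A retained action of largest estimated reward has price zero.

Suppose all predictions at $x$ are within $\epsilon=\epsilon(x)$. Then $|\hat\Delta-\Delta|\le2\epsilon$, so $a^\star(x)$ is retained. The regret and violation parts of $c$ exceed those of $\hat c$ by at most $2\epsilon$ and $4\epsilon$, respectively.

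Conversely, every retained action has violation at most $4\epsilon$. Its reward is therefore at most $r(x,a^\star(x))+4\epsilon\chi(x)$. This gives $\hat c(x,a)\le c(x,a)+(2+4\chi(x))\epsilon$. Use this bound when $\pi(x)\chi(x)\le1$, and $\hat c\le2$ otherwise, to obtain
$$\sum_a\pi(a|x)\hat c(x,a)\le\sum_a\pi(a|x)c(x,a)+6\operatorname{err}(x)+2\pi(x)\mathbf 1\{\pi(x)\chi(x)>1\}.$$
If $\operatorname{err}(x)=1$, both pointwise inequalities are trivial. Integrating over $x$ completes the proof. ∎

**Proof of Theorem 3, assuming Lemma 2.** Let every epoch run to completion, which only adds nonnegative costs. There are at most $T$ epochs, so Lemma 2 holds in all of them with probability at least $1-\delta$.

For epoch $j$, let $D^{(j)}$ be the final value of $D_t$, and let $E_j=2^j\,\mathbb E\operatorname{err}'(X)$. Put $E_{-1}=1/2$. Part (a) gives
$$\mathcal L_T\lesssim\sum_j\big(D^{(j)}+E_j+\ell\big),\qquad E_j\lesssim D^{(j)}+\ell.\tag{5}$$

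Fix a design $\pi$. Apply part (b) with $\pi_t=\pi$ and with $t_0$ from part (c). We have
$$W(H_t+\eta tI_\pi)\le\sqrt{\ell V(\pi)/(\eta t)},\qquad 2^j\hat c(\pi)\le2^{j+1}c^+(\pi)+12E_{j-1},$$
where the second inequality is Lemma 1. For a universal $C_1$ that does not depend on $\eta$, it follows that
$$D^{(j)}+E_j\le C_1\Big(\eta E_{j-1}+2^jc^+(\pi)+\sqrt{2^j\ell V(\pi)/\eta}+(n_0+\Xi)\log(eT)\Big).$$
Take $\eta=\min\{\eta_0,1/(2C_1)\}$, sum over $j$, and absorb the terms $E_{j-1}$. By (5),
$$\mathcal L_T\lesssim Tc^+(\pi)+\sqrt{\ell TV(\pi)}+(n_0+\Xi)\log^2(eT).$$
The event does not depend on $\pi$, so we may take the infimum. Finally, $n_0+\Xi=\widetilde O(\kappa dL+d^2)$. ∎

**Proof of Theorem 4, assuming Lemma 2.** Let $\bar P$ be the average of the laws of $X$ and $X'$. Its density $\psi$ with respect to $P_X$ is at most $C$. Let $G_t$ be the set of ready contexts, and put $u=\min\{1/C,(d\ell/T)^{1/3}\}$.

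Among designs with $\pi(x)\le u\psi(x)\mathbf 1_{G_t}(x)$, let $\pi_t$ maximize $\log\det(H_t+\eta_0tI_\pi)$. A maximizer exists by weak-* compactness. Write $F=H_t+\eta_0tI_{\pi_t}$. First-order optimality gives, for every such design,
$$\eta_0t\operatorname{tr}(F^{-1}I_\pi)\le\eta_0t\operatorname{tr}(F^{-1}I_{\pi_t})\le d.$$
Choose $\pi$ to put all its allowed mass on an action maximizing $w(\phi)\|\phi\|_{F^{-1}}^2$, where $\phi=\phi(x,a)$. Then
$$\mathbb E_{\bar P}\Big[\mathbf 1_{G_t}\max_aw(\phi)\|\phi\|_{F^{-1}}^2\Big]\le\frac d{\eta_0tu}.$$
Every target at $x$ is a factual feature at $x$ or at $x'$. Using $w\le1/4$ and Cauchy–Schwarz,
$$W(F)\le2\bar P(G_t^c)+2\sqrt\ell\,\mathbb E_{\bar P}\Big[\mathbf 1_{G_t}\max_aw(\phi)\|\phi\|_{F^{-1}}\Big]\le2Cp_t+\sqrt{\frac{d\ell}{\eta_0tu}}.$$
Also $\hat c(\pi_t)\le2u$. Apply part (b) with $t_0=1$, then part (d) and (5), to get
$$\mathcal L_T\lesssim Tu+\sqrt{d\ell T/u}+(CN_0+\Xi)\log^2(eT).$$
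Substituting $u$ and $N_0=\widetilde O(\kappa d^2)$ proves the theorem. ∎

### E.1 Proof of Lemma 2

**Independence.** Condition on earlier epochs. Uniform pairs are scheduled before their contexts are seen. We may therefore draw three independent iid context sequences in advance: one for the steps, and one for each member of the pairs. We also draw the uniform actions and the pilot reward noise in advance.

These variables determine every action, core and matrix in the epoch, because rewards stored in $\mathcal R\cup\mathcal M$ are not read until it ends. Conditionally on them, the final fit has a fixed design and independent rewards.

Every feature in that fit is covered by the final core. The matrix $H_\star$ of Lemma 5 dominates $B(\operatorname{core}\mathcal R)/\kappa$. Hence the hypothesis of that lemma holds, since $\kappa\gamma=1/(900\beta)$.

**The good event.** Let $g_t(x)$ be the gain of the action that step $t$ would choose at a ready context $x$, and zero at other contexts. Write $g_t=g_t(X_t)$. A bar denotes integration over $X_t$ with the preceding history fixed.

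Certified vectors have $\|z\|_{H_t^{-1}}^2\le1/(900\ell)$, and $|Q_t|^{1/\ell}\le e$. Thus $0\le y_t\le1$.

Every matrix at which we evaluate $W$ lies between $(\lambda/\kappa)I$ and $TI$. Round the entries of such matrices to multiples of $\lambda/(2\kappa d)$. This produces a set $\mathcal N$ with $\log|\mathcal N|\le\Xi-\ell$. For each such $H$, some $H'\in\mathcal N$ satisfies $H/2\preceq H'\preceq2H$.

We intersect the following events.

1. The events of Lemmas 4 and 5.
2. The event of Lemma 3 at level $\Xi$ for each sequence $W(X_t,H')$, $H'\in\mathcal N$.
3. The event of Lemma 3 at level $\ell$ for each of these sequences:
   - $y_t$ and $\operatorname{err}(X_t)$;
   - the indicators that $X_t$ is not ready and that it is not certified;
   - $\mathbf 1\{t\ge t_0\}W(X_t,H_t)$, for $t_0\in[T]$;
   - $\min\{1,\ell g_t/b\}$, for $b\in[T]$.
4. If $0<L<\infty$, the event that the first $n_0$ features of each uniform sequence have Gram matrix at least $n_0\Sigma/2$.

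For item 4, we use the matrix Chernoff bound (Tropp, 2012). A sum of $n$ iid positive semidefinite matrices of size at most $d$, with mean $I$ and norm at most $L$, dominates $nI/2$ except with probability $de^{-n/(8L)}$. On the range of $\Sigma$, this gives failure probability at most $e^{-\ell}$ per sequence.

The total failure probability is at most $(5MT+4T+13)e^{-\ell}\le\delta/T$. We work on the good event from now on.

By Lemmas 4 and 7(a), at a certified step $s$,
$$\frac{W(X_s,H)}{2e^2}\le f_s(H)\le e\,W(X_s,H)\qquad\text{for all }H\succeq H_s.\tag{6}$$
The truncation in $W$ is inactive here. By item 2, for all $t\le m$ and all $H$ in the stated range,
$$tW(H)\lesssim\sum_{s<t}W(X_s,H)+\Xi,\qquad\sum_{s<t}W(X_s,H)\lesssim tW(H)+\Xi.\tag{7}$$

**The gains telescope.** Let $H_{m+1}$ be the final matrix. By monotonicity,
$$\Phi_{t+1}(H_{t+1})\le\Phi_t(H_t)-g_t+f_t(H_t).$$
Hence $\sum_tg_t\le D_m$ and $\Phi_t(H_t)\le D_m$. Lemma 7(b) then gives $g_t(x)\le D_m/\ell$ for every $x$. With $b=\max\{1,\lceil D_m\rceil\}$, the truncation of the gains in item 3 is inactive. Therefore
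$$\sum_tg_t\le D_m,\qquad\sum_t\bar g_t\le4D_m+2.\tag{8}$$

**Part (a).** At a ready step, compare the chosen action with one of price zero. Since gains are nonnegative, $\hat c(X_t,A_t)\le g_t$. There are at most $D_m$ other steps and at most $2\lceil D_m\rceil$ uniform rounds. Lemma 1, (8) and item 3 now give the bound on the cost.

By Lemma 4, $H_\star\succeq H_{m+1}$. By Lemma 5, outside a set of contexts of measure at most $1/T$, each certified target has logit error at most $10\sqrt\ell\|z\|_{H_{m+1}^{-1}}\le1/3$. Its error in mean reward is then at most
$$10e^{7/3}\sqrt\ell\,\hat w(z)\|z\|_{H_{m+1}^{-1}},$$
and $10e^{7/3}<104$. Thus $\mathbb E\operatorname{err}'(X)\le\mathbb E\,\epsilon(X)+1/T$, where $\epsilon$ is the outgoing radius.

A context certified at step $t$ stays certified, and its final radius is at most $104\,W(x,H_t)$. Any other context would give $y_t=1$. Since (6) holds for every certified value of the context, $\mathbb E\,\epsilon(X)\lesssim\bar y_t$ for every $t$. Summing over $t$ and using item 3 completes part (a).

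**Part (b).** Fix $t\ge t_0$ and put $F_t=H_t+\eta tI_{\pi_t}$. At a ready context, the index rule gives
$$\Gamma_t(x,a)\le\hat c(x,a)+g_t(x)\qquad\text{for every }a.$$
By convexity, Lemma 7(b), and the bound $w\le e^2\hat w$,
$$
\begin{aligned}
\Phi_t(H_t)&\le\Phi_t(F_t)+\eta t\,\langle-\nabla\Phi_t(H_t),I_{\pi_t}\rangle\\
&\le\Phi_t(F_t)+4e^2\eta t\,\mathbb E\sum_a\pi_t(a|X)\Gamma_t(X,a)\\
&\le\Phi_t(F_t)+4e^2\eta t\,\big(\hat c(\pi_t)+\bar g_t\big).
\end{aligned}
$$
By (6) and (7),
$$tW(H_t)\lesssim\Phi_t(H_t)+N+\Xi,\qquad\Phi_t(F_t)\lesssim tW(F_t)+\Xi.$$
Combining these bounds gives
$$W(H_t)\lesssim W(F_t)+\eta\,\hat c(\pi_t)+\eta\,\bar g_t+(N+\Xi)/t.\tag{9}$$
On the other hand, (6) and item 3 give
$$D_m\lesssim D_{t_0-1}+N+\ell+\sum_{t\ge t_0}W(H_t).$$
Insert (9) and then (8). The right-hand side contains $D_m$ with a coefficient at most a universal multiple of $\eta$. Choose $\eta_0$ to make this coefficient at most $1/2$, and rearrange.

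**Part (c).** Since $y_t\le1$, exactly $\lceil D_{t-1}\rceil$ uniform pairs precede the observation of $X_t$. Let $t_0$ be the first step at which this count is at least $n_0$, or $m+1$ if there is none. Then $D_{t_0-1}\le n_0$.

By item 4, the first $n_0$ features of either uniform sequence cover every $z$ with $\|z\|_{\Sigma^{-1}}^2\le L$. In particular, they almost surely cover themselves, so those stored in $\mathcal R$ belong to its core. Almost every context is therefore certified from step $t_0$ on. It follows that $N\le D_{t_0-1}$ almost surely. The case $L=0$ is immediate.

**Part (d).** Lemma 6 and item 3 give $\sum_tp_t\lesssim N_0+\ell\lesssim N_0$. A context $x$ is uncertified only if $x$ or $x'$ is not ready. This has conditional probability at most $(1+C)p_t$. Item 3 then gives $N\lesssim CN_0$. ∎

## Appendix F. Technical Lemmas

**Lemma 3.** Let $\xi_t\in[0,1]$ be adapted, with conditional means $\bar\xi_t$. For any level $a>0$, with probability at least $1-2e^{-a}$, all partial sums satisfy
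$$\sum\xi_t\le2\sum\bar\xi_t+a,\qquad\sum\bar\xi_t\le2\sum\xi_t+2a.$$

*Proof.* For $s=\pm1$, the process $\exp(s\sum\xi_t-(e^s-1)\sum\bar\xi_t)$ is a nonnegative supermartingale. Apply Ville's inequality. ∎

**Lemma 4.** With probability at least $1-e^{-\ell}$, at all times in an epoch, every $z$ covered by $\mathcal P$ satisfies $e^{-2}w(z)\le\hat w(z)\le w(z)$.

*Proof.* Let $\alpha(u)=\arcsin\sqrt{\mu(u)}$, so that $\alpha'=\sqrt{\dot\mu}/2$. Let $u,v$ be the logits of one feature under two parameters in $\Theta$. The Hellinger affinity of the two Bernoulli laws is
$$\cos(\alpha(u)-\alpha(v))\le e^{-(u-v)^2/(8\kappa)}.$$
Let $\Lambda(\theta)$ be the pilot log-likelihood ratio against $\theta^\star$, and put $\Psi(\theta)=\sum_{z\in\mathcal P}(z^\top(\theta-\theta^\star))^2$. Then $\exp(\Lambda(\theta)/2+\Psi(\theta)/(8\kappa))$ is a supermartingale.

Take a $1/(2T)$-net of $\Theta$ with at most $(5ST)^d$ points. By Ville's inequality, with probability at least $1-e^{-\ell}$, every net point satisfies $\Psi\le8\kappa(\beta-\Lambda/2)$ at all times.

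Since $|\mathcal P|\le2T$, the function $\Lambda$ is $2T$-Lipschitz. Also $\Lambda(\tilde\theta)\ge0$, so the net point nearest to $\tilde\theta$ has $\Lambda\ge-1$. Thus
$$\|\tilde\theta-\theta^\star\|_{B(\mathcal P)}^2\le16\kappa(\beta+\tfrac12)+1+4\le26\kappa\beta.$$
For covered $z$, this gives $|z^\top(\tilde\theta-\theta^\star)|\le1$, which proves the claim. ∎

**Lemma 5.** Let $z_1,\dots,z_n$ be deterministic, with $n\le2T$ and independent logistic rewards $Y_s$. Put $H_\star=\lambda I+\sum_sw(z_s)z_sz_s^\top$, and suppose $\|z_s\|_{H_\star^{-1}}^2\le1/(900\beta)$ for all $s$. With probability at least $1-5MTe^{-\ell}$, the ridge estimate satisfies
$$|z^\top(\hat\theta-\theta^\star)|\le10\sqrt\ell\,\|z\|_{H_\star^{-1}}\qquad\text{for all }z\in Z(x),$$
outside a set of contexts of measure at most $1/T$.

*Proof.* Put $g=\sum_sz_s(Y_s-\mu(z_s^\top\theta^\star))-\lambda\theta^\star$. Its deterministic part has $H_\star^{-1}$-norm at most one.

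Fix $z$ and $a\le\beta$. By Bernstein's inequality, the random part of $z^\top H_\star^{-1}g$ exceeds $2\sqrt a\|z\|_{H_\star^{-1}}$ in absolute value with probability at most $2e^{-a}$. A $1/2$-net of the sphere then gives, for $1\le a\le\beta$,
$$\mathbb P\big(\|g\|_{H_\star^{-1}}>5\sqrt a\big)\le2\cdot5^de^{-a}.\tag{10}$$
In particular, $\|g\|_{H_\star^{-1}}\le5\sqrt\beta$ except with probability $2e^{-\ell}$.

Call $z$ *good* if $|z^\top H_\star^{-1}g|\le5\sqrt\ell\|z\|_{H_\star^{-1}}$. If $M=5^d$, then (10) with $a=\ell$ makes all vectors good. If $M=2K$, all the $z_s$ are good except with probability $4Te^{-\ell}$. In that case, by Markov's inequality, the contexts with a bad target have measure at most $1/T$ except with probability $2MTe^{-\ell}$. Work on these events.

Write $h=\hat\theta-\theta^\star$. If $\|v\|_{H_\star}=15\sqrt\beta$, then $|z_s^\top v|\le1/2$ for all $s$. The derivative of the objective at $\theta^\star+v$ in direction $v$ is thus at least $225e^{-1/2}\beta-75\beta>0$. By convexity, $\|h\|_{H_\star}\le15\sqrt\beta$, and so $b:=\max_s|z_s^\top h|\le1/2$.

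The first-order condition reads
$$H_\star h=g-\sum_sz_s\rho_s,\qquad|\rho_s|\le w(z_s)(z_s^\top h)^2,$$
where $\rho_s$ is the Taylor remainder of $\mu$. By Cauchy–Schwarz, every good $z$ satisfies
$$|z^\top h|\le\big(5\sqrt\ell+15\sqrt\beta\,b\big)\|z\|_{H_\star^{-1}}.$$
Taking $z=z_s$ gives $b\le\sqrt\ell/(6\sqrt\beta)+b/2$. Hence $15\sqrt\beta\,b\le5\sqrt\ell$, and the claim follows. ∎

**Lemma 6.** At most $5N_0$ steps of an epoch have a context that is not ready.

*Proof.* The log-determinant of $B$ for either $\mathcal P$ or $\mathcal R$ grows by at most $\gamma N_0$ in total. Adding an uncovered vector to a set raises its log-determinant by at least $\log(1+\gamma)\ge\gamma/2$. So at most $2N_0$ of these steps add a point to $\mathcal P$, and at most $2N_0$ add a point that enters the core immediately.

It remains to count the reserve points that do not enter the core immediately. Suppose $\operatorname{core}\mathcal R\subseteq\mathcal D\subseteq\mathcal R$. Repeatedly delete from $\mathcal D$ a point that the current set does not cover. No core point is deleted, so the process ends at the core. Each deletion multiplies the determinant by at most $1-\gamma$. Therefore
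$$\gamma\,|\mathcal D\setminus\operatorname{core}\mathcal R|\le\log\det B(\mathcal D)-\log\det B(\operatorname{core}\mathcal R).$$
At each insertion, apply this to the old reserve, with $\mathcal D$ equal to the new core minus the inserted point. At the end, apply it with $\mathcal D=\mathcal R$. The resulting log-determinant bounds telescope, so there are at most $N_0$ such points. ∎

**Lemma 7.** Let $Q\subset\mathbb R^d\setminus\{0\}$ be finite.

(a) There is a subset of at most $5^d$ elements on which every norm attains at least half of its maximum over $Q$.

(b) The function $f(H)=\sqrt\ell(\sum_{q\in Q}\|q\|_{H^{-1}}^\ell)^{1/\ell}$ is convex, differentiable and nonincreasing on positive definite matrices. If $\|v\|_{H^{-1}}^2\le1/\ell$, then
$$\tfrac14\langle-\nabla f(H),vv^\top\rangle\le f(H)-f(H+vv^\top)\le f(H)/\ell.$$

*Proof.* We may assume that $Q$ is nonempty.

For (a), take a maximal $1/2$-separated subset $Q'$ in the norm on $\operatorname{span}Q$ whose unit ball is $\operatorname{conv}(\pm Q)$. Comparing volumes gives $|Q'|\le5^d$. By maximality, every norm satisfies $\max_Q\|q\|\le\max_{Q'}\|q\|+\frac12\max_Q\|q\|$.

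For (b), the function $\|q\|_{H^{-1}}^{-2}=\min_{q^\top h=1}h^\top Hh$ is positive, concave and nondecreasing in $H$. Hence $\|q\|_{H^{-1}}$ is convex and nonincreasing, and so is $f$. Differentiability is clear.

Put $y=\|v\|_{H^{-1}}^2$ and $b_q=(q^\top H^{-1}v)^2/\|q\|_{H^{-1}}^2\le y$. Let $a_q$ be probability weights proportional to $\|q\|_{H^{-1}}^\ell$, and let $\bar b=\sum_qa_qb_q$. Differentiation gives $\langle-\nabla f(H),vv^\top\rangle=f(H)\bar b/2$. By the Sherman–Morrison formula,
$$\Big(\frac{f(H+vv^\top)}{f(H)}\Big)^\ell=\sum_qa_q\Big(1-\frac{b_q}{1+y}\Big)^{\ell/2}\le\sum_qa_qe^{-\ell b_q/4}\le1-\frac{\ell\bar b}8.$$
Thus $f(H+vv^\top)\le f(H)(1-\bar b/8)$, which is the first inequality. The second follows from $H+vv^\top\preceq(1+y)H$. ∎
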